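# Global Convergence of Majorization-Minimization with Monte Carlo at a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M³C method of Buser, Chung, Díaz, and Saibaba estimates the hyperparameters of a linear Gaussian inverse problem by linearizing a log-determinant and estimating the resulting trace with random probes. It is known to approach a stationary point when the number of probes grows quickly. We ask which stationary point it selects, and find that few probes can do better than many. Suppose that the $m$ observations are drawn from the model and that the model has bounded metric dimension and condition number. With a fixed number $N$ of Gaussian probes and any starting point, M³C comes within $O(1)$ of the *global* minimum in $O(\sqrt{Nm/\log m})$ outer iterations, even if the objective has spurious local minima of depth proportional to $m$. This iteration count is sharp. The same holds for Rademacher probes under a nondegeneracy condition. With growing sample sizes, or with exact traces, the method can stay in a spurious minimum forever. We also show that inflating the variance of the trace estimator and then cooling it geometrically reduces the iteration count to polylogarithmic in $m$.

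**Key words.** hyperparameter estimation, majorization-minimization, stochastic trace estimation, global optimization

**MSC codes.** 65C05, 65F22, 90C26

## 1. Introduction

In a hierarchical linear inverse problem, the forward operator $\mathbf A$, the prior covariance $\mathbf Q$, and the noise covariance $\mathbf R$ depend on hyperparameters $\theta\in\Theta\subset\mathbb R^p$. Once the unknown field is integrated out, the data $b\in\mathbb R^m$ are Gaussian with a mean $\mu_\theta$ and covariance $\Psi_\theta=\mathbf A\mathbf Q\mathbf A^\top+\mathbf R$. The hyperparameters are then estimated by minimizing

$$
\mathcal F(\theta)=-\log\pi_{\rm pr}(\theta)+\tfrac12\log\det\Psi_\theta+\tfrac12\|b-\mu_\theta\|^2_{\Psi_\theta^{-1}},
$$

where $\pi_{\rm pr}$ is the hyperprior. This function is generally nonconvex, and its local minima may be separated by barriers of height proportional to $m$.

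The M³C method [2] replaces the log-determinant by its tangent at the current covariance matrix. It estimates the trace in this majorant with $N_t$ random probes and minimizes the result. The analysis in [2] treats the Monte Carlo error as a perturbation of a descent method, lets $N_t\to\infty$, and concludes that accumulation points are stationary. It leaves open whether those points are good, and whether the sample size affects which of them is found.

**Approach and Contributions.** The starting point is a cancellation specific to this majorant. At *every* anchor point, the majorant is on average no larger at the true hyperparameter than at the anchor, up to the hyperprior term. The true hyperparameter can therefore lose the inner minimization to the anchor only through a fluctuation of the data. The fluctuation of a single Gaussian probe is at least as large. This leads to the following results.

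1. With fixed $N$, M³C comes within a constant of $\min\mathcal F$ in $O(\sqrt{Nm/\log m})$ outer iterations. No assumption is made on the local minima or the initial point (Theorem 4.7).
2. An annealed variant with two probes per iteration needs $O(p\log^2m)$ iterations to come within $O(p^3\log^3m)$ of $\min\mathcal F$, for arbitrary well-conditioned Lipschitz models (Theorem 4.9).
3. There is a smooth one-parameter model on which fixed $N$ succeeds, while the sample sizes prescribed in [2] leave an excess of at least $m/4$ forever, with probability at least $1/2-o(1)$ (Proposition 5.1).
4. The order $\sqrt{Nm/\log m}$ cannot be improved (Proposition 5.2).

Two hypotheses delimit these results. The data are assumed to come from the model. Also, as in the algorithm and theorems of [2], each surrogate is minimized globally. We count outer iterations and make no claim about the cost of the inner problems or about local inner solvers.

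**Related work.** Existing guarantees for this majorant concern stationary points, with exact traces [16] or estimated ones [2]. The same is true of the general theory of Monte Carlo EM [8]. Stein, Chen, and Anitescu [14] showed that a fixed number of probes in the score equations costs little statistical efficiency for well-conditioned models, but this does not determine which root an iteration finds. Global bounds are available for the sample average approximation [2, 13], which retains the matrix logarithm that M³C avoids. For linear covariance models with many replicates, the likelihood is concave on a large region [17]. Here there is one data vector and the model may be nonlinear.

The majorant is a Kullback proximal surrogate in the sense of [5], and it is the EM surrogate for the auxiliary variable of Ellam et al. [7]. The idea that simulation noise can free EM from poor fixed points goes back to Celeux and Diebolt [3]. Quantitative guarantees for EM are typically local [1] or tied to one model [15], and EM can fail in well-specified models [11]. Simulated annealing is globally convergent, but its time scale is exponential in the barrier height [10]. To our knowledge, the cancellation above and its consequences have not been noted before.

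## 2. Background

Throughout, $m\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $g$ is a standard normal variable.

### 2.1. The M³C Iteration

Write $f=2\mathcal F$ and define

$$
E_{\theta,\phi}=\Psi_\phi^{-1}\Psi_\theta-I,\qquad S(\theta,\phi)=\operatorname{tr}E_{\theta,\phi}-\log\det(I+E_{\theta,\phi})\ge0 .
$$

Twice the majorant of [2] at the anchor $\phi$ equals $f(\theta)+S(\theta,\phi)$.

Let $w_1,\dots,w_N$ be independent standard Gaussian or Rademacher vectors, drawn afresh at each iteration. Let $a\in\mathbb R^N$ be weights with $\sum_i a_i=1$. We study the iteration

$$
\theta_{t+1}\in\arg\min_{\theta\in\Theta}\Big\{-2\log\pi_{\rm pr}(\theta)+\sum_i a_i\,w_i^\top\Psi_{\theta_t}^{-1}\Psi_\theta w_i+\|b-\mu_\theta\|^2_{\Psi_\theta^{-1}}\Big\}. \tag{2.1}
$$

M³C is the case $a_i=1/N$. Ties are broken by a fixed measurable rule, and $\theta_0$ may depend on $b$. Set

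$$
Z(E)=\sum_i a_i\,(w_i^\top Ew_i-\operatorname{tr}E),\qquad s=\|a\|_2 .
$$

We call $s$ the noise level. Up to terms independent of $\theta$, the function minimized in (2.1) is

$$
f(\theta)+S(\theta,\theta_t)+Z(E_{\theta,\theta_t}). \tag{2.2}
$$

### 2.2. Probabilistic Tools

**Concentration.** The Hanson–Wright inequality [12], applied to the block diagonal matrix with blocks $a_iE$, gives for $u\ge0$

$$
\mathbb P\big(|Z(E)|>C(s\|E\|_F\sqrt u+\|a\|_\infty\|E\|_2\,u)\big)\le2e^{-u}. \tag{2.3}
$$

**Chaining.** Let $\zeta$ be a continuous process on a compact set. Suppose that $\mathbb P(|\zeta(x)-\zeta(x')|>\sqrt u\,\rho_2(x,x')+u\rho_1(x,x'))\le2e^{-u}$ for two pseudometrics $\rho_1,\rho_2$ and all $u\ge0$. By [6, Theorem 3.5 and (4)], for each $x_0$ and $u\ge1$, with probability at least $1-e^{-u}$,

$$
\sup_x|\zeta(x)-\zeta(x_0)|\le C\sum_{j=1}^2\Big(\int_0^\infty(\log\mathsf N(\rho_j,\epsilon))^{1/j}d\epsilon+u^{1/j}\operatorname{diam}\rho_j\Big), \tag{2.4}
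$$

where $\mathsf N$ is the covering number.

**Normal approximation.** Let $\sigma^2=\operatorname{Var}Z(E)$. For every 1-Lipschitz function $\psi$,

$$
|\mathbb E\psi(Z(E))-\mathbb E\psi(\sigma g)|\le Cs\|E\|_2 . \tag{2.5}
$$

For Gaussian probes, diagonalization writes $Z(E)$ as a sum of independent centered terms $Z_k$. The left side is then at most $\sigma^{-2}\sum_k\mathbb E|Z_k|^3$ by [9]. For Rademacher probes, $Z(E)=\sum_{k<l}G_{kl}\epsilon_k\epsilon_l$, where the $\epsilon_k$ are random signs and $G$ is symmetric with zero diagonal and $\|G\|_2\le4s\|E\|_2$. The left side is then at most $\sigma^{-1}(\operatorname{tr}G^4/2)^{1/2}+\frac52\sigma^{-2}\sum_k\|Ge_k\|_2^3$ by [4, Proposition 3.1], with $\sigma^2=\frac12\|G\|_F^2$. Each bound implies (2.5).

## 3. The Majorant at the True Hyperparameter

### 3.1. A Cancellation Identity

Suppose that $b=\mu_*+\Psi_*^{1/2}h$ with $h\sim\mathcal N(0,I)$, where $\mu_*$ and $\Psi_*$ correspond to some $\theta_*\in\Theta$. For $\phi\in\Theta$ define

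$$
B_\phi=\Psi_*^{1/2}\Psi_\phi^{-1}\Psi_*^{1/2}-I,\qquad d_\phi=\|B_\phi\|_F,\qquad X_\phi=h^\top B_\phi h-\operatorname{tr}B_\phi,
$$

$$
v_\phi=\Psi_*^{1/2}\Psi_\phi^{-1}(\mu_\phi-\mu_*),\qquad M_\phi=\|\mu_\phi-\mu_*\|^2_{\Psi_\phi^{-1}} .
$$

Let $\Delta_*(\phi)=f(\phi)-f(\theta_*)-S(\theta_*,\phi)$. This is the amount by which the doubled majorant drops when one moves from the anchor $\phi$ to $\theta_*$.

**Proposition 3.1 (Cancellation).** *For every $\phi\in\Theta$,*

$$
\Delta_*(\phi)=M_\phi+X_\phi-2h^\top v_\phi+2\log\frac{\pi_{\rm pr}(\theta_*)}{\pi_{\rm pr}(\phi)}. \tag{3.1}
$$

*Proof.* The misfit at $\phi$ is $h^\top(I+B_\phi)h-2h^\top v_\phi+M_\phi$, and the misfit at $\theta_*$ is $h^\top h$. Also $\log\det\Psi_\phi-\log\det\Psi_*=-\log\det(I+B_\phi)$. Since $B_\phi$ is similar to $E_{\theta_*,\phi}$, we have $S(\theta_*,\phi)=\operatorname{tr}B_\phi-\log\det(I+B_\phi)$. Subtracting gives (3.1). ∎

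Both $f(\phi)-f(\theta_*)$ and $S(\theta_*,\phi)$ may be of order $m$. Their difference consists of a nonnegative term, a hyperprior term, and centered noise.

**Remark 3.2 (Two candidates).** Take $\Theta=\{\theta_*,\phi\}$ with equal means, a flat hyperprior, and distinct commuting covariances, so that $E_{\theta_*,\phi}=B_\phi$. With exact traces, the iteration stays at $\phi$ forever whenever $X_\phi<0$. With one Gaussian probe $w$, it stays for one step only if $w^\top B_\phi w\ge h^\top B_\phi h$. By exchangeability, it stays for the first $T$ steps with probability exactly $1/(T+1)$, whatever the dimension and the two covariances.

### 3.2. The Annealed M³C Method

The identity suggests using more noise than a single probe provides. Negative weights allow this while keeping the trace estimate unbiased.

> **Algorithm 3.1 (Annealed M³C).**
> **Require:** $\theta_0$ and noise levels $s_0,\dots,s_{T-1}\ge1$.
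> For $t=0,\dots,T-1$:
> 1. Draw $w_1,w_2\sim\mathcal N(0,I)$ and solve $\Psi_{\theta_t}z_i=w_i$.
> 2. Set $a_{1,2}=\frac12\big(1\pm\sqrt{2s_t^2-1}\big)$, so that $\|a\|_2=s_t$.
> 3. Obtain $\theta_{t+1}$ from (2.1), evaluating the trace term as $\sum_i a_iz_i^\top\Psi_\theta w_i$.

Forming and evaluating this surrogate costs the same as in M³C with $N=2$.

## 4. Analysis

Section 4.1 bounds the fluctuations of the data and the probes. Section 4.2 treats M³C, and Section 4.3 treats the annealed method.

### 4.1. Assumptions and Uniform Bounds

**Assumption 4.1 (Model).** The set $\Theta$ is compact, and $\Psi_\theta$, $\mu_\theta$, $\log\pi_{\rm pr}(\theta)$ are continuous. The data satisfy $b\sim\mathcal N(\mu_*,\Psi_*)$ for some $\theta_*\in\Theta$. For all $\theta\in\Theta$,

$$
I\preceq\Psi_\theta\preceq\kappa I,\qquad \|\mu_\theta-\mu_*\|_2^2\le\kappa m .
$$

The lower bound $I$ is a choice of units, since rescaling the data and the model does not change (2.1).

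**Assumption 4.2 (Dimension).** There is $D\ge1$ such that each of the sets $\{\Psi_\theta\}$, with the Frobenius norm, and $\{\Psi_\theta^{-1}(\mu_\theta-\mu_*)\}$, with the Euclidean norm, has the following property. For $R\ge1$ and $0<\epsilon\le R$, its intersection with any ball of radius $R$ can be covered by $(eR/\epsilon)^D$ sets of diameter at most $\epsilon$.

Volume estimates give admissible values of $D$. If both maps are $L$-Lipschitz and $\Theta$ lies in a ball of radius $r$, then $D=p\log(e(1+4rL))$ works. This is $O(p\log m)$ when $rL$ is polynomial in $m$.

If the mean does not depend on $\theta$, the second set is $\{0\}$, and $D$ is often independent of $m$. One may take $D=2k$ when the $\Psi_\theta$ span a space of dimension $k$. One may take $D=p\log(9eL/L')$ when $L'\|\theta-\phi\|_2\le\|\Psi_\theta-\Psi_\phi\|_F\le L\|\theta-\phi\|_2$.

**Assumption 4.3 (Probes).** Let $H_\phi$ be the symmetric part of $E_{\theta_*,\phi}$, and let $\overline{H_\phi}$ be the off-diagonal part of $H_\phi$. Either the probes are Gaussian, and we set $\chi=1$, or they are Rademacher and $\|\overline{H_\phi}\|_F\ge\chi\|H_\phi\|_F$ for some $\chi\in(0,1]$ and all $\phi$.

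Some condition of this kind is necessary. Rademacher probes are exact on diagonal models, and the exact iteration can be trapped by Remark 3.2.

Fix $\delta\in(0,1)$ and any number

$$
\Lambda\ge D\log(e\kappa)+\log\frac{\max\pi_{\rm pr}}{\min\pi_{\rm pr}}+\log\frac{16}{\delta}.
$$

Put $\Gamma_s=\kappa^2\Lambda\max\{s^2,\Lambda\}$ and $\Gamma=\Gamma_1=\kappa^2\Lambda^2$. The excess of the doubled objective is $V(\phi)=f(\phi)-\min f$.

We first record some matrix inequalities. The matrices $E=E_{\theta,\phi}$ and $B_\phi$ have spectral norm at most $\kappa$. Since $\Psi_\phi^{1/2}E\Psi_\phi^{-1/2}$ is symmetric, $\operatorname{tr}E^2\le\|E\|_F^2\le\kappa\operatorname{tr}E^2$. The eigenvalues of $I+E$ lie in $[1/\kappa,\kappa]$. On that interval, $x-1-\log x$ lies between $(x-1)^2/(2\kappa)$ and $\min\{\kappa(x-1)^2/2,\kappa\}$. Therefore

$$
S(\theta,\phi)\ge\frac{\|E_{\theta,\phi}\|_F^2}{2\kappa^2},\qquad \frac{d_\phi^2}{2\kappa}\le S(\theta_*,\phi)\le\min\Big\{\frac{\kappa d_\phi^2}2,\kappa m\Big\}. \tag{4.1}
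$$

**Lemma 4.4 (Uniform fluctuations).** *Under Assumptions 4.1 and 4.2, let $\zeta$ be one of the processes*

$$
E_{\theta,\phi}\mapsto Z(E_{\theta,\phi})\ \ (\phi\text{ fixed}),\qquad B_\theta\mapsto X_\theta,\qquad v_\theta\mapsto2h^\top v_\theta,
$$

*with $s=1$ in the last two cases. Let $\|x\|$ be the Frobenius or Euclidean norm of the index $x$.*

*(i) If $u\ge\Lambda$ and $R\ge\kappa^2u$, then $\sup_{\|x\|\le R}|\zeta(x)|\le CsR\sqrt u$ with probability at least $1-e^{-u}$.*

*(ii) For $0<\lambda\le1$, let $\xi_\lambda=\sup_x\big(|\zeta(x)|-\lambda\|x\|^2/(2\kappa^2)\big)$. For all $y\ge1$,*

$$
\mathbb P(\xi_\lambda>Cy^{3/2}\Gamma_s/\lambda)\le2e^{-y\Lambda},\qquad \mathbb E\xi_\lambda\le C\Gamma_s/\lambda .
$$

*Proof.* (i) Each index set contains $0$. It is the image of a set in Assumption 4.2 under a map that changes distances by a factor of at most $\kappa^2$ in either direction. Its part of norm at most $R$ is thus covered by $(e\kappa^4R/\epsilon)^D\le(eR/\epsilon)^{4\Lambda}$ sets of diameter $\epsilon$.

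By (2.3), we may apply (2.4) with $\rho_2=Cs\|\cdot\|$ and $\rho_1=Cs\|\cdot\|_2$. For the linear process we take $\rho_1=0$. This bounds the supremum by $Cs(R\sqrt u+\kappa u\log(eR))$. Finally, $\kappa u\log(eR)\le2\kappa u\sqrt R\le2R\sqrt u$.

(ii) Let $R_0=\kappa^2\sqrt\Lambda\max\{s,\sqrt\Lambda\}/\lambda$. Apply (i) with $u=2^jy\Lambda$ and $R=2^jyR_0$ for all $j\ge0$. The total failure probability is at most $2e^{-y\Lambda}$. An index of norm $zR_0$ lies in one of these balls with $2^jy\le\max\{y,2z\}$. Hence

$$
|\zeta(x)|-\frac{\lambda\|x\|^2}{2\kappa^2}\le\frac{\Gamma_s}\lambda\Big(Cy^{3/2}+Cz^{3/2}-\frac{z^2}2\Big)\le\frac{C'y^{3/2}\Gamma_s}{\lambda}.
$$

Integrating the tail bounds the expectation. ∎

**Lemma 4.5 (Typical data).** *Under Assumptions 4.1 and 4.2, there is an event $\mathcal E$ depending only on $b$, with $\mathbb P(\mathcal E)\ge1-\delta/2$, on which the following hold for all $\phi$. With $\ell_\phi=\Lambda+\log\log(d_\phi+e)$,*

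$$
\big|V(\phi)-S(\theta_*,\phi)-M_\phi\big|\le\tfrac12\big(S(\theta_*,\phi)+M_\phi\big)+C\Gamma, \tag{4.2}
$$

$$
\Delta_*(\phi)\ge-C\sqrt{\ell_\phi}\,(d_\phi+\kappa^2\ell_\phi)-C\Gamma, \tag{4.3}
$$

$$
\Delta_*(\phi)\ge V(\phi)/8-C\Gamma\quad\text{if }\kappa d_\phi^2\le V(\phi)/4. \tag{4.4}
$$

*In particular, $\max V\le3\kappa m+C\Gamma$.*

*Proof.* Use Lemma 4.4(ii) with $\lambda=1/2$ and $y=1$, together with (4.1) and $M_\phi\ge\|v_\phi\|_2^2/\kappa$. Outside an event of probability $4e^{-\Lambda}$,

$$
|X_\phi|\le\tfrac12S(\theta_*,\phi)+C\Gamma,\qquad 2|h^\top v_\phi|\le\tfrac12M_\phi+C\Gamma\qquad\text{for all }\phi .
$$

Next use Lemma 4.4(i) with $u=\Lambda+2\log(j+1)$ and $R=\max\{2^j,\kappa^2u\}$ for $j\ge0$. Outside an event of probability $2e^{-\Lambda}$, we have $|X_\phi|\le C\sqrt{\ell_\phi}(d_\phi+\kappa^2\ell_\phi)$ for all $\phi$. Let $\mathcal E$ be the event that all these bounds hold.

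By (3.1), inequality (4.2) holds with $f(\phi)-f(\theta_*)$ in place of $V(\phi)$. This gives $f(\theta_*)-\min f\le C\Gamma$, and hence (4.2) itself.

Identity (3.1) also gives $\Delta_*(\phi)\ge M_\phi/2-|X_\phi|-C\Gamma$, which proves (4.3).

If $\kappa d_\phi^2\le V(\phi)/4$, then $S(\theta_*,\phi)\le V(\phi)/8$. Thus $|X_\phi|\le V(\phi)/16+C\Gamma$, and $M_\phi\ge V(\phi)/2-C\Gamma$ by (4.2). This proves (4.4). ∎

In the remaining proofs of this section we fix data in $\mathcal E$, and probabilities refer to the probes. For an anchor $\phi$, let $\theta'$ be the next iterate and set

$$
\Delta(\theta)=f(\phi)-f(\theta)-S(\theta,\phi),\qquad Y=\max_\theta\{\Delta(\theta)-Z(E_{\theta,\phi})\},\qquad \eta=Z(E_{\theta_*,\phi}).
$$

By (2.2), the maximum is attained at $\theta'$. Testing particular points shows that

$$
Y\ge0,\qquad Y\ge\Delta_*(\phi)-\eta,\qquad \mathbb EY\ge\Delta_{\max}:=\max_\theta\Delta(\theta). \tag{4.5}
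$$

From now on, $\xi_\lambda$ refers to the probe process at the current anchor.

**Lemma 4.6 (One outer iteration).** *Under Assumptions 4.1–4.3,*

$$
V(\phi)-V(\theta')\ge Y+\tfrac12S(\theta',\phi)-\xi_{1/2}. \tag{4.6}
$$

*Moreover, $\operatorname{Var}\eta\le2\kappa s^2d_\phi^2$. If $\sigma_0=\chi sd_\phi>0$, then for $x\ge0$*

$$
\mathbb E(-\eta-x\sigma_0)_+\ge c\sigma_0e^{-x^2}-Cs\kappa,\qquad \mathbb P(-\eta\ge\sigma_0)\ge0.022-Cs\kappa/\sigma_0 . \tag{4.7}
$$

*Proof.* We have $V(\phi)-V(\theta')=Y+S(\theta',\phi)+Z(E_{\theta',\phi})$. By (4.1),

$$
|Z(E_{\theta',\phi})|\le\lambda S(\theta',\phi)+\xi_\lambda . \tag{4.8}
$$

Taking $\lambda=1/2$ proves (4.6).

For $E=E_{\theta_*,\phi}$, we have $\|H_\phi\|_F^2=\frac12(\|E\|_F^2+\operatorname{tr}E^2)\in[d_\phi^2,\kappa d_\phi^2]$. The variance of $\eta$ is $2s^2\|H_\phi\|_F^2$ for Gaussian probes and $2s^2\|\overline{H_\phi}\|_F^2$ for Rademacher probes. It therefore lies in $[\sigma_0^2,2\kappa s^2d_\phi^2]$.

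Now apply (2.5) to $\psi(z)=(-z-x\sigma_0)_+$ and to $\psi(z)=\min\{(-z-\sigma_0)_+,\sigma_0\}$. The bounds $\mathbb E(g-x)_+\ge ce^{-x^2}$ and $\mathbb P(g\ge2)>0.022$ give (4.7). ∎

### 4.2. Global Convergence at a Fixed Sample Size

**Theorem 4.7 (Fixed sample size).** *Let Assumptions 4.1–4.3 hold. Run M³C with $N$ probes per iteration from any $\theta_0$, and put $\bar N=N/\chi^2$. For each*

$$
t\ge C\kappa\log(2/\delta)\sqrt{\frac{\bar Nm}{\log m}},
$$

*with probability at least $1-\delta$ over the data and the probes,*

$$
\mathcal F(\theta_t)-\min_\Theta\mathcal F\le(\bar Ne^\Lambda)^{C\bar N}.
$$

When $\Lambda$ and $\bar N$ are bounded, the excess is $O(1)$, although $\mathcal F$ may vary by order $m$. The quantity $S(\theta_*,\phi)+M_\phi$ is twice the Kullback–Leibler divergence from the true law of $b$ to its law under $\phi$. By (4.2), this divergence is also $O(1)$ at $\theta_t$. If $\|\Psi_\theta-\Psi_*\|_F\ge c\sqrt m\|\theta-\theta_*\|_2$, it follows that $\|\theta_t-\theta_*\|_2=O(m^{-1/2})$.

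The proof rests on a drift estimate. Either the exact step already makes good progress, or the probes make $\theta_*$ attractive often enough to force long steps. By (4.6), long steps also decrease the objective.

**Lemma 4.8 (Drift).** *In the setting of Theorem 4.7, let $K=(\bar Ne^\Lambda)^{C_1\bar N}$, where $C_1$ is a sufficiently large absolute constant. On $\mathcal E$, whenever $V=V(\phi)\ge K$,*

$$
\mathbb EV(\theta')\le V-c\sqrt{\frac{V\log V}{\kappa\bar N}} .
$$

*Proof.* Here $s=N^{-1/2}$, so $\Gamma_s=\Gamma$. For large $C_1$, the number $V$ exceeds any given absolute constant, and $\kappa,\Lambda,\bar N,\Gamma\le V^{1/100}$.

If $\kappa d_\phi^2\le V/4$, then (4.4)–(4.6) give an expected decrease of at least $V/8-C\Gamma$, which suffices. Otherwise,

$$
\sigma_0=d_\phi/\sqrt{\bar N}\ge\sqrt{V/(4\kappa\bar N)}\ge V^{2/5}.
$$

Put $L=\log\sigma_0$, so that $L\ge\frac25C_1\bar N(\Lambda+\log\bar N)$. Since $d_\phi+e\le\sigma_0^2$, we have $\ell_\phi\le\Lambda+\log(2L)$. It follows that $\kappa^2\ell_\phi\le d_\phi$ and $\bar N\ell_\phi/L\le C(\log C_1)/C_1$. For large $C_1$, inequality (4.3) therefore yields

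$$
\Delta_*(\phi)\ge-C\sigma_0\sqrt{\bar N\ell_\phi}-C\Gamma\ge-\tfrac14\sigma_0\sqrt L .
$$

We claim that

$$
\mathbb EY+\tfrac12\mathbb ES(\theta',\phi)\ge\tfrac14\sigma_0\sqrt L. \tag{4.9}
$$

If $\Delta_{\max}\ge\frac14\sigma_0\sqrt L$, this follows from (4.5). If not, then (4.5) and (4.7) with $x=\sqrt L/2$ give

$$
\mathbb E(Y-\Delta_{\max})_+\ge\mathbb E\big(-\eta-\tfrac12\sigma_0\sqrt L\big)_+\ge c\sigma_0^{3/4}-C\kappa .
$$

On the other hand, $(Y-\Delta_{\max})_+\le|Z(E_{\theta',\phi})|$. Using (4.8) with $\lambda=\sigma_0^{-1/2}$ and Lemma 4.4(ii), we obtain

$$
c\sigma_0^{3/4}-C\kappa\le\sigma_0^{-1/2}\,\mathbb ES(\theta',\phi)+C\Gamma\sigma_0^{1/2}.
$$

Since $\kappa,\Gamma\le\sigma_0^{1/40}$, this forces $\mathbb ES(\theta',\phi)\ge c\sigma_0^{5/4}$, which proves (4.9).

By (4.6), the expected decrease is at least $\frac14\sigma_0\sqrt L-C\Gamma\ge\frac18\sigma_0\sqrt L$. The lower bounds on $\sigma_0$ complete the proof. ∎

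*Proof of Theorem 4.7.* Given the data, the iterates form a homogeneous Markov chain. Write $V_t=V(\theta_t)$ and $\tau=\min\{t\ge0:V_t<K\}$.

**Reaching the sublevel set.** The function $\Phi(v)=\int_0^v(x\log(x+e))^{-1/2}dx$ is increasing and concave, and $\Phi(v)\le C\sqrt{v/\log(v+e)}$. By concavity and Lemma 4.8, $\Phi(V_t)$ decreases in conditional expectation by at least $c/\sqrt{\kappa\bar N}$ at each step before $\tau$. Optional stopping gives

$$
\mathbb E_\phi\tau\le C\sqrt{\kappa\bar N}\,\Phi(V(\phi)). \tag{4.10}
$$

If $V(\phi)\ge K$, then $V(\phi)\le6\kappa m$ by Lemma 4.5. Thus $\sup_\phi\mathbb E_\phi\tau\le C\kappa\sqrt{\bar Nm/\log m}$. Markov's inequality, applied to successive blocks of iterations, gives $\mathbb P(\tau>t)\le\delta/4$ for the stated $t$.

**Excursions from the sublevel set.** Start at a point with $V_0<K$, and let $\tau^+=\min\{k\ge1:V_k<K\}$. By (4.6), $\mathbb EV_1\le K+C\Gamma\le2K$. By Lemma 4.8, $(V_{k\wedge\tau^+})_{k\ge1}$ is a nonnegative supermartingale, so

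$$
\mathbb E[V_k\mathbf 1_{\tau^+>k}]\le2K. \tag{4.11}
$$

Inequality (4.10) implies $\mathbb E_\phi\tau\le K\sqrt{V(\phi)}$. Hence $\mathbb E\tau^+\le1+K\sqrt{2K}\le K^2$ and $\mathbb P(\tau^+>k)\le K^2/k$. The Markov property at time $k$ and the Cauchy–Schwarz inequality improve this to

$$
\mathbb P(\tau^+>2k)\le\frac Kk\,\mathbb E\big[\sqrt{V_k}\,\mathbf 1_{\tau^+>k}\big]\le\frac Kk\sqrt{\frac{2K^3}{k}} .
$$

As $K$ is large, $\mathbb P(\tau^+>k)\le K^3k^{-3/2}$ for all $k\ge1$.

**The last iterate.** Decompose according to the last visit to $\{V<K\}$ before time $t$. By (4.11) and the tail bound on $\tau^+$,

$$
\mathbb P(\tau\le t,\ V_t>K^{13})\le\sum_{k\ge1}\min\{2K^{-12},K^3k^{-3/2}\}\le CK^{-2}\le\delta/4,
$$

where the sum is split at $k=K^{10}$. Adding $\mathbb P(\tau>t)$ and $\mathbb P(\mathcal E^c)$ proves the theorem. ∎

### 4.3. Analysis of the Annealed Method

The accuracy in Theorem 4.7 is exponential in $\Lambda$, so it is not informative when $D$ is of order $p\log m$. Annealing makes every dependence polynomial.

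**Theorem 4.9 (Geometric cooling).** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 4.1 and 4.2 hold, and choose $\Lambda$ so that also $\Lambda\ge\log\log(16m)$. Run Algorithm 3.1 from any $\theta_0$ with*

$$
\gamma=\frac{c_0^2}{\kappa^3\Lambda},\qquad T=\Big\lceil\frac{2\log m}\gamma\Big\rceil,\qquad s_t^2=c_0^{-2}\Lambda(1+\gamma)^{T-t}.
$$

*Then, with probability at least $1-\delta$,*

$$
\mathcal F(\theta_T)-\min_\Theta\mathcal F\le c_0^{-4}\kappa^5\Lambda^3 .
$$

The method uses $O(\kappa^3\Lambda\log m)$ probes in total. With bounded $\kappa$ and $\Lambda=O(p\log m)$, this gives the second contribution listed in Section 1.

*Proof.* Constants in this proof do not depend on $c_0$, which is chosen small at the end. Set $W_t=c_0^{-4}\kappa^5\Lambda^3(1+\gamma)^{T-t}$ and $U_t=V(\theta_t)/W_t$. Direct substitution gives

$$
\Gamma_{s_t}=\gamma W_t,\qquad s_t\sqrt{W_t/\kappa}=\gamma W_t/c_0,\qquad \Gamma\le c_0^2\gamma W_t,\qquad s_t^2\le c_0^2W_t .
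$$

Since $W_0\ge mW_T>3\kappa m+C\Gamma$, we have $U_0<1$. It suffices to show that $U_t\le2$ for all $t\le T$.

**Successful steps.** Let $Y_t$ be the value of $Y$ at step $t$. Call the step successful if $U_t<1$ or $Y_t\ge\gamma W_t/(4c_0)$. We show that each step is successful with conditional probability at least $1/50$. Let $\phi=\theta_t$ and suppose $V=V(\phi)\ge W_t$.

If $\kappa d_\phi^2\le V/4$, then $\Delta_*(\phi)\ge V/10$ by (4.4), and $\operatorname{Var}\eta\le c_0^2V^2$. By Chebyshev's inequality, $Y_t\ge V/20\ge\gamma W_t/(4c_0)$ with probability at least $1/2$.

Otherwise, $d_\phi\ge\kappa^2\Lambda^{3/2}/(2c_0^2)$ and $\sigma_0=s_td_\phi\ge\gamma W_t/(2c_0)$. Since $d_\phi\le\kappa\sqrt m$, we have $\ell_\phi\le C\Lambda$. Thus (4.3) gives $\Delta_*(\phi)\ge-Cc_0\sigma_0\ge-\sigma_0/2$. By (4.7), $Y_t\ge\sigma_0/2$ with probability at least $0.022-Cc_0^2\ge1/50$.

**A good event.** Note that $\log T\le C\Lambda\log(1/c_0)$. Put $y=C_2\log(1/c_0)$ and $n=\lceil y\Lambda\rceil$, where $C_2$ is a large absolute constant. By Lemma 4.4(ii) and Azuma's inequality, the following hold outside an event of probability $2Te^{-y\Lambda}+T^2e^{-cn}\le\delta/2$:

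- at each step, $\xi_{1/2}\le Cy^{3/2}\gamma W_t$;
- any $k\ge n$ consecutive steps include at least $k/100$ successful ones.

On this event, (4.6) shows that whenever $U_t\le2$,

$$
U_{t+1}\le U_t+Cy^{3/2}\gamma-Y_t/W_t . \tag{4.12}
$$

**No crossing.** Suppose that $U_t$ first exceeds $2$ at time $t_2\le T$. Let $t_1<t_2$ be the last earlier time with $U_{t_1}<1$, and put $k=t_2-t_1-1$. At the $k$ intermediate times, $U_t\in[1,2]$. Sum (4.12) from $t_1$ to $t_2-1$.

If $k<n$, we get $1<Cy^{3/2}\gamma n\le Cy^{5/2}c_0^2$. If $k\ge n$, we get $1<\gamma k\big(Cy^{3/2}-1/(400c_0)\big)$. Both inequalities are false for sufficiently small $c_0$. Adding $\mathbb P(\mathcal E^c)$ to the failure probability completes the proof. ∎

## 5. Examples

Both examples have zero mean, a flat hyperprior, and $\theta_*=0$. By Proposition 3.1, $f(\theta)-f(0)=S(0,\theta)+X_\theta$.

### 5.1. Accurate Traces Can Trap the Iteration

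Let $m=4n$ and $\Theta=[-1,4]$, and define

$$
J(x)=\frac52I+\frac32\begin{pmatrix}\cos x&\sin x\\ \sin x&-\cos x\end{pmatrix},\qquad \Psi_\theta=I_n\otimes\operatorname{diag}\big(J(\theta+\pi/2),J(2\theta)\big).
$$

Since $J(x)=I+3uu^\top$ with $u=(\cos\frac x2,\sin\frac x2)^\top$, this is a model with an uncertain angle in the forward operator. It has $\kappa=4$ and $D=10$, and

$$
S(\theta,\phi)=\tfrac{9n}8\big(2-\cos(\theta-\phi)-\cos2(\theta-\phi)\big).
$$

The expected objective has a spurious local minimum at $\pi$.

The off-diagonal entries in the blocks of $H_\phi$ are $\frac{15}{16}(1-\cos\phi)$ and $-\frac{15}{16}\sin2\phi$. Hence $\|\overline{H_\phi}\|_F^2\ge cn\phi^2\ge c'\|H_\phi\|_F^2$ on $\Theta$. Theorem 4.7 therefore applies with bounded constants to both kinds of probes.

**Proposition 5.1 (Trapping).** *Fix $\varepsilon\in(0,1]$ and let $n\ge n_0(\varepsilon)$. Run M³C from $\theta_0=\pi$ with deterministic sample sizes $N_t$. For every $T\le\infty$, with probability at least*

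$$
\tfrac12-C\varepsilon-10\sum_{t<T}e^{-c\varepsilon^2N_t},
$$

*all iterates up to time $T$ satisfy $\mathcal F(\theta_t)-\min\mathcal F\ge m/4$. With exact traces, the sum is absent.*

For fixed tolerance sequences $\varepsilon_t,\delta_t$, the sample sizes in [2, Section 4.2.3] satisfy $N_t\ge32m\varepsilon_t^{-2}\log(2/\delta_t)$ with $\sum_t\delta_t<1$. The infinite sum then tends to zero as $m\to\infty$. So those iterates are trapped forever with probability at least $1/2-o(1)$. This is consistent with [2], which asserts only stationarity.

Taking $N_t=N=\lceil C\log m\rceil$ and $T=m$ also shows that the accuracy bound in Theorem 4.7 must grow at least exponentially in $N$.

*Proof.* For a function of $\theta$, let $\|\cdot\|$ be the largest supremum norm of its derivatives of orders $0,1,2$. Both $X_\theta$ and $Z_\theta:=Z(E_{\theta,\phi})$ are trigonometric polynomials of degree two. Their five coefficients are centered quadratic forms in matrices of bounded spectral norm.

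The variable $X_\pi$ is a sum of $n$ independent copies of a nondegenerate centered variable. By the central limit theorem and (2.3), the event

$$
X_\pi\le-3\varepsilon\sqrt n,\qquad \|X\|\le n^{2/3}/2
$$

has probability at least $1/2-C\varepsilon$. By (2.3), at step $t$ we have $\|Z\|\le\varepsilon\sqrt n$ except with conditional probability $10e^{-c\varepsilon^2N_t}$. Assume that all these events occur.

Let $\rho=n^{-1/3}$. We prove by induction that $|\theta_t-\pi|\le\rho$. Let the anchor be $\pi+x$ with $|x|\le\rho$. Up to a constant, $8/(9n)$ times the surrogate (2.2) equals $-2\cos2\theta+P(\theta)$, where

$$
P(\theta)=\cos(\theta-x)-\cos\theta+\cos2\theta-\cos(2\theta-2x)+\tfrac8{9n}(X_\theta+Z_\theta).
$$

Since $\|P\|\le C\rho$, any minimizer lies within $C\sqrt\rho$ of a point $\vartheta\in\{0,\pi\}$. The first-order condition locates it at $\vartheta-P'(\vartheta)/8+O(\rho^2)$, with value $-2+P(\vartheta)+O(\rho^2)$. Now

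$$
P(\pi)-P(0)=2(1-\cos x)+\tfrac8{9n}(X_\pi+Z_\pi-Z_0)\le\rho^2-\tfrac89\varepsilon n^{-1/2}.
$$

As $\rho^2=o(n^{-1/2})$, this forces $\vartheta=\pi$. Moreover, $|P'(\pi)|\le|\sin x|+2|\sin2x|+\rho\le6\rho$. The next iterate is thus within $3\rho/4+O(\rho^2)\le\rho$ of $\pi$.

Finally, $\mathcal F(\theta_t)-\mathcal F(0)=9n/8-o(n)\ge m/4$. ∎

### 5.2. Sharpness of the Iteration Count

The second example is a moving interface with a small undershoot at its front. Let $k$ be a block size, $n=\lfloor m/k\rfloor$, and $\Theta=\{0,\dots,n\}$. Put $q_r=1$ for $r\le0$, $q_1=4/5$, $q_2=2$, and $q_r=4$ for $r\ge3$. Define

$$
\Psi_j=\operatorname{diag}(q_jI_k,\ q_{j-1}I_k,\ \dots,\ q_{j-n+1}I_k,\ I_{m-nk}).
$$

After rescaling, $\kappa=5$. Since $ck|i-j|\le\|\Psi_i-\Psi_j\|_F^2\le Ck|i-j|$, Assumption 4.2 holds with an absolute constant $D$.

**Proposition 5.2 (Lower bound).** *Let $m$ be large and $1\le N\le\log m$. Take $k=\lceil C_3\sqrt{m\log m/N}\rceil$ with $C_3$ a large absolute constant. Run M³C with $N$ Gaussian probes from $\theta_0=n$. With probability at least $0.9$,*

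$$
\mathcal F(\theta_t)-\min\mathcal F\ge cm\qquad\text{for all }t\le c\sqrt{Nm/\log m}.
$$

*Proof.* Let the anchor be $j\ge3$, and let $i<j$. The deterministic part of the decrease of (2.2) from $j$ to $i$ is

$$
S(0,j)-S(0,i)-S(i,j)=\operatorname{tr}\big[(\Psi_i-I)(\Psi_i^{-1}-\Psi_j^{-1})\big]=k\sum_{r=1}^{\min\{i,2\}}(q_r-1)\Big(\frac1{q_r}-\frac1{q_{r+j-i}}\Big).
$$

This equals $k/10$ for $i=j-1$, and it is at most $k/20$ for every $i\le j-2$. The next iterate is therefore at least $j-1$, provided that $|X_i|\le k/100$ and $|Z(E_{i,j})|\le k/100$ for all $i$.

Lemma 4.4(i), with $R=C\sqrt m$ and constant $u$, gives $\max_i|X_i|\le C\sqrt m\le k/100$ with probability at least $0.99$. Inequality (2.3) with $u=3\log m$ gives $|Z(E_{i,\theta_t})|\le k/100$ for all $i,t\le n$, except with probability $2(n+1)^2m^{-3}$.

On these events, $\theta_t\ge n/2$ for all $t\le n/2$, and $n/2\ge c\sqrt{Nm/\log m}$. For such $t$, (4.1) gives $f(\theta_t)-f(0)\ge ckn-k/100\ge c'm$. ∎

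## 6. Conclusions

For data drawn from the model, the gap in the log-determinant majorant at the true hyperparameter cancels the covariance part of the expected gap in the objective. The Monte Carlo error in M³C is then large enough to move the iteration out of spurious minima of any depth. With a fixed sample size, the worst-case number of outer iterations needed to come within a constant of the global minimum has order $\sqrt{Nm/\log m}$. Annealing the variance makes the count polylogarithmic, whereas suppressing the variance from the start can trap the method permanently. These results favor using few probes early and increasing their number only later. Whether the effect survives model misspecification or practical inner solvers remains open.
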